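# Trade-off between output weights, depth and accuracy in in-context least squares using a transformer with layer normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer with masked linear self-attention can carry out the division in the least squares formula by layer normalization. The known constructions become exact only when an output weight tends to infinity. In this paper, we ask how accurate the transformer can be when the $\ell_1$ norm of its output weights is at most $\rho$. For $L$ layers, we show that the error is at least of order $\rho^{-(4^L-1)}$, whatever the other weights are. We also construct a transformer of model dimension 9 whose error is $O(\rho^{-(3^{L-1}-1)})$, and a wider one in which the base 3 improves to $\sqrt{11}$. Consequently, the depth needed for accuracy $\delta$ is $\Theta(\log(\log(1/\delta)/\log\rho))$. For Gaussian prompts with $N$ samples, the exponent stops improving at depth $\Theta(\log N)$. The optimal mean squared error then has exact order $\rho^{-(N-3)}$, and we find its leading constant in the limit of large depth. It follows that an $\ell_1$ penalty of strength $\lambda$ leaves a mean squared error of exact order $\lambda^{(N-3)/(N-2)}$.

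**Keywords:** in-context learning, linear self-attention, layer normalization, least squares, lower bound, $\ell_1$ regularization

## 1 Introduction

A transformer learns in context when it infers a task from the examples in its prompt while its weights stay fixed. Linear regression is the standard test case, and much is known about which regression algorithms a transformer can represent.

Garg et al. [3] observed that trained transformers predict much like least squares. Von Oswald et al. [4] realized a gradient descent step exactly in one linear self-attention layer without normalization. Akyürek et al. [5] used layer normalization to perform a division. Building on this device, Hagiwara [1, 2] constructed two-layer transformers for the closed form solution of simple regression. These constructions contain a scale $R$, which must be large and which reappears in an output weight. The experiment in [1] puts an $\ell_1$ penalty on precisely the output weights, and [1] mentions that this may bias the prediction.

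These works do not show whether every construction needs a large output weight, whether depth can replace it, or how large the bias is. The depth lower bounds of Gatmiry et al. [6] concern the condition number and transformers without normalization. Petersen et al. [8] showed qualitatively that the weights of a feedforward network of fixed size diverge when it approaches a function that it cannot represent. The closest quantitative result that we know is due to Shaffy et al. [7]. For counting with a single normalized attention layer and no skip connection, they proved that the optimal error decays as the inverse square of the norm bound.

In this paper, we treat the architecture of [1] at every depth, constraining only the output weights. We obtain three results.

- The error decays polynomially in the output norm, with an exponent that grows exponentially with the depth (Theorems 1 and 4).
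- The exponent is at most $4^L-1$ for every model dimension and number of heads (Theorem 2). Thus no finite transformer of this type is exact.
- For Gaussian prompts, the exponent of the mean squared error saturates at $N-3$. We determine the constant for deep transformers (Theorem 3) and the order of the $\ell_1$ bias (Corollary 2).

The lower bound comes from changing the signs of the normalizations in all possible ways and multiplying the resulting errors. This product is a rational function of controlled degree.

Section 2 fixes the setting, Section 3 gives the construction and Section 4 proves the lower bound. Section 5 treats Gaussian prompts, and Section 6 lists what remains open.

## 2 Problem setting

### 2.1 Notations

We write $|v|$ for the Euclidean norm and $t_+=\max(t,0)$. The $n$-th row of a matrix $\mathbf A$ is $\mathbf A[n,:]$. For $\eta\ge0$, let
$$\nu_\eta(v)=v/\sqrt{|v|^2+\eta},\qquad \nu_0(0)=0 .$$
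The matrix $\mathbf J=\mathbf I_D-\frac1D\mathbf 1\mathbf 1^\top$ subtracts the mean of a vector. The relation $f\asymp g$ means that $f/g$ stays between two positive constants.

### 2.2 Setting of in-context learning

The prompt $\mathbf P$ has rows $(1,x_n,y_n)$ for $n=1,\dots,N$, where $N\ge2$, followed by the row $(1,u,0)$. The first $N$ rows are the context and $u$ is the prediction point. A bar denotes the average over the context. We put
$$V=\overline{x^2}-\bar x^2,\qquad C=\overline{xy}-\bar x\bar y,\qquad \hat\theta=C/V .$$
For $V>0$, the target is the least squares prediction $\hat y=\bar y+\hat\theta(u-\bar x)$.

### 2.3 Transformer structure

The model $\mathrm{TF}(D,L,K)$ of [1] has dimension $D\ge2$, $L$ layers and $K$ heads. One affine map is applied to every row of $\mathbf P$, giving an $(N+1)\times D$ matrix $\mathbf Q_1$. For $l=1,\dots,L$,
$$
\begin{aligned}
\mathbf S_l&=\sum_{n=1}^N\mathbf Q_l[n,:]^\top\mathbf Q_l[n,:],\\
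\mathbf H_l&=\sum_{k=1}^K\mathbf Q_l\mathbf W_{l,k,3}\mathbf W_{l,k,1}\mathbf S_l\mathbf W_{l,k,2},\\
\mathbf Q_{l+1}[n,:]&=\mathbf Q_l[n,:]+\sqrt D\,\nu_0(\mathbf H_l[n,:]\mathbf J).
\end{aligned}\tag{1}
$$
The weight matrices are $D\times D$. The mask is the omission of row $N+1$ from $\mathbf S_l$. The last line is layer normalization followed by the skip connection. The output is
$$Q_{\rm out}(\mathbf P)=\mathbf W_{\rm out}^\top\mathrm{vec}(\mathbf Q_{L+1})+b_{\rm out}.$$

### 2.4 Constraint on the output weights

We require $\|\mathbf W_{\rm out}\|_1\le\rho$ and leave all other parameters free. We define
$$R=\sqrt{D-1}\,\rho,\qquad B=LR .$$
The columns of $\mathbf J$ have length $\sqrt{(D-1)/D}$, so one layer changes each entry by at most $\sqrt{D-1}$. This is the familiar boundedness of layer normalization; see e.g. [9]. Hence
$$|Q_{\rm out}(\mathbf P)-a(\mathbf P)|\le B\tag{2}$$
for all prompts, where $a(\mathbf P)=\mathbf W_{\rm out}^\top\mathrm{vec}(\mathbf Q_1)+b_{\rm out}$ is affine.

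For given $D,L,K$, we define the optimal uniform error by
$$E_\infty(\rho)=\inf_{\|\mathbf W_{\rm out}\|_1\le\rho}\ \sup_{\mathbf P:\,V>0,\ |\hat y|\le1}|\hat y-Q_{\rm out}(\mathbf P)| .$$
The target is bounded by 1 here, so (2) alone gives no lower bound once $B\ge1$.

## 3 A construction of transformer

Let $D\ge9$, $K\ge6$ and $L\ge2$. The first layer stores the sample moments up to a common factor. Each later layer normalizes the current error and adds the result to the prediction. Every equality below is exact.

### 3.1 Input embedding

We choose an orthonormal basis $b_0,\dots,b_{D-1}$ in which $b_0=\mathbf 1/\sqrt D$ and $b_1$ is the normalized first column of $\mathbf J$. We write a row as $\sqrt D\sum_jq^jb_j^\top$ and work with the coordinates $q^j$. In these coordinates, layer normalization deletes coordinate 0 and scales the remaining vector to unit length (cf. [10]). The first entry of the row in the original basis is
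$$q^0+\sqrt{D-1}\,q^1 .\tag{3}$$

Put $S[i,j]=\sum_{n\le N}q_n^iq_n^j$. The weight matrices absorb the change of basis. By taking $\mathbf W_3\mathbf W_1$ to be a matrix unit in the new coordinates, one head can output $q^i$ times any linear image of the row $S[j,:]$. We call this a head of type $(i,j)$.

We name the first nine coordinates
$$0,\ g,\ x,\ y,\ r_0,\ r_x,\ r_y,\ r_{xx},\ r_{xy},$$
so that $g$ is coordinate 1. The embedding puts the three entries of a prompt row in the coordinates $0,x,y$, and zero elsewhere.

### 3.2 Output of the first layer

Two heads, of types $(0,0)$ and $(0,x)$, output
$$(S[0,0],S[0,x],S[0,y],S[x,x],S[x,y])$$
in the five $r$-coordinates. After normalization, every row holds
$$(r_0,r_x,r_y,r_{xx},r_{xy})=\kappa\,(1,\bar x,\bar y,\overline{x^2},\overline{xy}),$$
where $\kappa>0$ depends on the context and is common to all rows. Later layers do not change these coordinates or the coordinates $0$ and $x$.

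### 3.3 Output of the later layers

Let $V>0$ and $\omega=N\kappa^2V>0$. In every layer $l\ge2$,
$$
\begin{aligned}
\omega&=S[r_{xx},r_0]-S[r_x,r_x],\\
\omega(\bar y-\hat\theta\bar x)&=S[r_{xx},r_y]-S[r_x,r_{xy}],\\
\omega\hat\theta&=S[r_0,r_{xy}]-S[r_x,r_y].
\end{aligned}\tag{4}
$$
We follow the last row, whose $x$-coordinate is $u$. By (4), three pairs of heads supply the following quantities.

- Types $(0,r_{xx})$ and $(0,r_x)$ supply $\omega$ and $\omega(\bar y-\hat\theta\bar x)$.
- Types $(x,r_0)$ and $(x,r_x)$ supply $\omega\hat\theta u$.
- Types $(g,r_{xx})$ and $(g,r_x)$ supply $\omega g$.

We let these six heads output $\omega(\hat y/R-g)$ in coordinate $g$ and $\omega$ in coordinate $y$, whose original content is no longer needed. Normalization removes $\omega$. Therefore the layer performs the update
$$g\ \leftarrow\ g+\varphi(\hat y/R-g),\qquad \varphi(s)=\frac{s}{\sqrt{1+s^2}} .$$
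The residual $e=\hat y/R-g$ is thus replaced by $\psi(e)$, where $\psi(s)=s-\varphi(s)$.

Let $\psi_j$ be the $j$-th iterate of $\psi$. The function $\psi$ is odd and increasing, and $0\le\psi(s)\le\min(s,s^3/2)$ for $s\ge0$. By induction,
$$0\le\psi_j(s)\le\min\bigl(s,\ \sqrt2\,(s/\sqrt2)^{3^j}\bigr),\qquad s\ge0.\tag{5}$$

### 3.4 Model output

We put the weight $\rho$ on the first entry of the last row, set the other output weights to zero and take $b_{\rm out}=-\rho$. By (3), the output is $Rg$. Together with (5), this proves the following.

**Theorem 1.** *Let $D\ge9$, $K\ge6$, $L\ge2$ and $\rho>0$. There is a $\mathrm{TF}(D,L,K)$ with a single nonzero output weight, equal to $\rho$, such that*
$$\hat y-Q_{\rm out}(\mathbf P)=R\,\psi_{L-1}(\hat y/R)$$
*for every prompt with $V>0$. In particular, $E_\infty(\rho)\le R^{-(3^{L-1}-1)}$.*

### 3.5 Discussion

- The error depends on the prompt only through $\hat y$. No lower bound on $V$ is needed, and layers $2,\dots,L$ share their weights.
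- The approximation $R\varphi(t/R)\approx t$ is the one used for counting in [7]. The skip connection allows us to iterate it.
- The cubic iteration is not optimal. Appendix A gives two layers that raise the residual to the power 11, whereas $\psi_2$ has order 9.

## 4 A lower bound for the error

### 4.1 Dependence on the prediction point

We fix a transformer and a context, and let only $u$ vary. Because of the mask, the first $N$ rows and all the matrices $\mathbf S_l$ are constant. By (1), the last rows $q_l(u)=\mathbf Q_{l+1}[N+1,:]$ obey a recursion
$$q_l=q_{l-1}+\nu_{\eta_l}(q_{l-1}\mathbf A_l)\mathbf U_l,\qquad l=1,\dots,L,\tag{6}$$
in which $q_0$ is affine in $u$ and the matrices do not depend on $u$. Explicitly,
$$\eta_l=0,\qquad \mathbf A_l=\sum_k\mathbf W_{l,k,3}\mathbf W_{l,k,1}\mathbf S_l\mathbf W_{l,k,2}\mathbf J,\qquad \mathbf U_l=\sqrt D\,\mathbf J .$$
The output is $q_L(u)w$ plus a constant, where $w$ is the block of $\mathbf W_{\rm out}$ for the last row. We have $\sum_l|\mathbf U_lw|\le B$.

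We prove the following for every recursion of the form (6), with arbitrary matrices and arbitrary $\eta_l\ge0$.

**Lemma 1.** *Let $B\ge1$ and $\sum_l|\mathbf U_lw|\le B$. Let $h$ be an affine function such that the slope of $h-q_0w$ has absolute value at least 1. Then*
$$\delta:=\Bigl(\frac12\int_{-1}^1(h-q_Lw)^2\,du\Bigr)^{1/2}\ \ge\ B\,(6000B)^{-4^L}.$$

The proof occupies the rest of this subsection and the next two. We begin with three reductions.

First, we may assume that every $\eta_l$ is positive. To recover the general case, we let $\eta_1$ decrease to its prescribed value, then $\eta_2$, and so on. At each stage the layer concerned converges pointwise, and the later layers are still continuous maps. Thus $q_L$ converges pointwise. Since $|q_Lw-q_0w|\le B$ throughout, the inequality passes to each limit by bounded convergence.

Second, we divide $h$ and $w$ by the slope of $h-q_0w$. This increases neither $\delta$ nor $\sum_l|\mathbf U_lw|$. So we may assume $h-q_0w=u+c_0$.

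Third, we may assume $|c_0|\le3B$. Otherwise $|h-q_Lw|\ge3B-1-B\ge B$ on $[-1,1]$, and the claim holds.

### 4.2 Product over sign changes

For $\tau\in\{\pm1\}^L$, we define $q_0^\tau=q_0$ and
$$q_l^\tau=q_{l-1}^\tau+\tau_l\,\nu_{\eta_l}(q^\tau_{l-1}\mathbf A_l)\mathbf U_l,\qquad e_\tau=h-q_L^\tau w .$$
The actual error is $e_{(1,\dots,1)}$. Every normalized vector has length at most 1, so
$$|e_\tau(u)-(u+c_0)|\le B\qquad\text{for all }\tau\text{ and all real }u.\tag{7}$$
We show that there are real polynomials $F$ and $G$ of degree at most $4^L$, with $G>0$ on $\mathbb R$, such that
$$\prod_\tau e_\tau(u)=\frac{F(u)}{G(u)} .\tag{8}$$

We introduce variables $z_1,\dots,z_L$ and set
$$p_0=q_0,\qquad p_l=p_{l-1}+z_l\,p_{l-1}\mathbf A_l\mathbf U_l,\qquad \Pi_l=\eta_l+|p_{l-1}\mathbf A_l|^2 .$$
The entries of $p_l$ have degree at most 1 in each of $u,z_1,\dots,z_l$ separately. Hence $\Pi_l$ has degree at most 2 in each of $u,z_1,\dots,z_{l-1}$. It is positive at real points.

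For real $u$, let $Z_l(u)\subset\mathbb R^l$ be the set of solutions of $z_j^2\Pi_j=1$, $j\le l$, and let $Z_0(u)$ be a single point. Each point of $Z_{l-1}(u)$ has the two extensions $z_l=\pm\Pi_l^{-1/2}$. The points of $Z_L(u)$ thus correspond to the sign vectors $\tau$, and $p_L=q_L^\tau$ at the corresponding point.

We now eliminate $z_L,\dots,z_1$ in turn. Put $m_l=4^{L-l}$ and $F_L=h-p_Lw$. Suppose that $F_l$ is a polynomial of degree at most $m_l$ in each of $u,z_1,\dots,z_l$, as is the case for $l=L$. Then
$$F_l(\dots,z_l)\,F_l(\dots,-z_l)=\sum_{j=0}^{m_l}f_j\,z_l^{2j},$$
where each $f_j$ has degree at most $2m_l$ in each remaining variable. We define
$$F_{l-1}=\sum_{j=0}^{m_l}f_j\,\Pi_l^{\,m_l-j}.$$
Its degree in each variable is at most $4m_l=m_{l-1}$. At a point of $Z_{l-1}(u)$, it equals $\Pi_l^{m_l}$ times the product of $F_l$ over the two extensions. Multiplying these identities over all points and all $l$ gives
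$$F_0(u)=G(u)\prod_{Z_L(u)}F_L,\qquad G(u):=\prod_{l=1}^L\ \prod_{Z_{l-1}(u)}\Pi_l^{m_l}>0 .$$
The same recursion started from $F_L=1$ ends at $G$. Therefore $G$ is also a polynomial of degree at most $4^L$, and (8) holds with $F=F_0$.

### 4.3 Comparison of two intervals

If $\delta$ is small, then $F/G$ is small on much of $[-1,1]$. By (7), it is large far from the origin. A rational function of low degree allows only a limited contrast of this kind, as in Zolotarev's problem [12]. Degree bounds for rational functions have also been used to obtain depth bounds for networks with rational activations [13].

We use the Remez inequality [11] in the following form. If $p$ is a real polynomial of degree at most $m$, $I$ is a bounded interval and $X\subset I$ has Lebesgue measure $|X|>0$, then
$$\sup_I|p|\le(4|I|/|X|)^m\sup_X|p| .$$

Let $m=4^L$ and $I=[-6B,6B]$. By Markov's inequality, the set
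$$X=\{u\in[-1,1]:|e_{(1,\dots,1)}(u)|\le\sqrt2\,\delta\}$$
has measure at least 1. By (7), every $|e_\tau|$ is at most $5B$ on $[-1,1]$. Hence
$$\sup_I|F|\le(48B)^m\sqrt2\,\delta\,(5B)^{2^L-1}\sup_IG .$$
On $[5B,6B]$, (7) gives $e_\tau\ge B$ for every $\tau$. Hence
$$\sup_IG\le48^m\sup_{[5B,6B]}G\le48^mB^{-2^L}\sup_I|F| .$$
Since $F\ne0$, the two inequalities yield
$$\delta\ge B\,(2304B)^{-m}\,5^{-2^L}.$$
We have $2^L\le m/2$ and $2304\sqrt5<6000$, so Lemma 1 follows. ∎

### 4.4 Bounds on error and depth

We return to the transformer. The slope $\alpha$ of $q_0(u)w$ is determined by the input and output weights, and does not depend on the context. We take $h$ to be $\hat y$ minus the constant contribution of the first $N$ rows and $b_{\rm out}$. For $B\ge1$, Lemma 1 gives
$$\frac12\int_{-1}^1(\hat y-Q_{\rm out})^2\,du\ \ge\ B^2(6000B)^{-2\cdot4^L}\qquad\text{whenever }|\hat\theta-\alpha|\ge1.\tag{9}$$
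Fix any $x_1,\dots,x_N$ with $V>0$. The two contexts $y_n=x_n$ and $y_n=-x_n$ have $\hat y=u$ and $\hat y=-u$. One of them satisfies the condition in (9). We have proved the following.

**Theorem 2.** *For all $D,L,K,N$ and all $\rho$ with $B=L\sqrt{D-1}\,\rho\ge1$,*
$$E_\infty(\rho)\ge B\,(6000B)^{-4^L}.$$

Now let $D\ge9$, $K\ge6$, $R\ge2$ and $0<\delta<1$. Let $L^*$ be the least depth for which $E_\infty(\rho)\le\delta$, and put $\Lambda=\log(1/\delta)/\log R$. Theorems 1 and 2 give, respectively,
$$L^*\le2+\log_3(1+\Lambda),\qquad \Lambda\le4^{L^*}\bigl(1+\log_2(6000L^*)\bigr).$$

**Corollary 1.** *As $\Lambda\to\infty$, uniformly in these parameters and in $N$,*
$$(1-o(1))\log_4\Lambda\le L^*\le(1+o(1))\log_3\Lambda .$$

### 4.5 Discussion

- The proof keeps $V$ fixed, so the obstruction is not the division by $V$. It is the multiplication of $u$ by a slope that depends on the context. The bound (9) holds for every target that is affine in $u$, with its slope in place of $\hat\theta$. This includes ridge regression and the gradient step of [4], which is exact without normalization.
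- Since Lemma 1 allows $\eta_l>0$, the bound also holds for the stabilized normalization used in software.
- For one layer, our argument gives the exponent 3, whereas [7] obtains the sharp exponent 2 in its own model. We do not claim that $4^L-1$ is sharp.

## 5 Gaussian prompts and $\ell_1$ regularization

### 5.1 Setting and tail of the estimate

We use the distribution of the experiment in [1], taking the noise to be Gaussian. Thus $y_n=\theta_0+\theta_1x_n+\varepsilon_n$, where $\theta_0,\theta_1,x_n,u\sim\mathcal N(0,1)$ and $\varepsilon_n\sim\mathcal N(0,\sigma^2)$ are independent. We assume $\sigma>0$ and $N\ge4$. The risk of a transformer is $\mathbb E(\hat y-Q_{\rm out})^2$. Its infimum under $\|\mathbf W_{\rm out}\|_1\le\rho$ is denoted by $E_2(\rho)$.

Put
$$\xi=\frac1{NV}\sum_n(x_n-\bar x)\varepsilon_n,\qquad T=\xi\,(u-\bar x).$$
Then $\hat\theta=\theta_1+\xi$ and
$$\hat y=T+\theta_0+\theta_1u+\bar\varepsilon .\tag{10}$$
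Given the inputs, $\xi$ is normal with mean zero and variance $\sigma^2/(NV)$. Moreover, $NV\sim\chi^2_{N-1}$ is independent of $u-\bar x$. Hence $T$ is distributed as
$$\sigma\sqrt{1+1/N}\;\zeta\zeta'\big/\sqrt{\chi^2_{N-1}},$$
where $\zeta,\zeta'$ are standard normal and the three variables are independent.

We have
$$\Pr(\chi^2_{N-1}<r)\le\frac{(r/2)^{(N-1)/2}}{\Gamma((N+1)/2)},$$
with asymptotic equality as $r\to0$. Also $\mathbb E|\zeta|^{N-1}=2^{(N-1)/2}\Gamma(N/2)/\sqrt\pi$. Dominated convergence therefore gives
$$\lim_{t\to\infty}t^{N-1}\Pr(|T|>t)=a_N:=\frac{\sigma^{N-1}(2+2/N)^{(N-1)/2}\,\Gamma(N/2)^2}{\pi\,\Gamma((N+1)/2)} .$$
The other terms in (10) have finite moments of all orders, so the same limit holds for $|\hat y|$.

Let $Y$ be $|T|$ or $|\hat y|$. Let $f$ be continuous and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $\int_0^\infty f(s)s^{-N}ds<\infty$. Since $t^{N-1}\Pr(Y>t)$ is bounded, dominated convergence and Tonelli's theorem give, as $r\to\infty$,
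$$r^{N-1}\,\mathbb Ef(Y/r)=\int_0^\infty r^{N-1}\Pr(Y>rs)\,df(s)\ \longrightarrow\ (N-1)a_N\int_0^\infty f(s)s^{-N}ds .\tag{11}$$

### 5.2 Lower bounds for the risk

The two maps
$$(x_n,u,\varepsilon_n)\mapsto(-x_n,-u,\varepsilon_n),\qquad (x_n,u,\varepsilon_n)\mapsto(2\bar x-x_n,u,-\varepsilon_n)$$
preserve the distribution and leave $T$ unchanged. Hence $x_n$, $u$ and $\varepsilon_n$ have conditional mean zero given $T$. The coefficients $\theta_0,\theta_1$ are centered and independent of the inputs and the noise, so $y_n$ also has conditional mean zero. By (10), every affine function $a$ of the prompt satisfies
$$\mathbb E[\hat y-a\mid T]=T-a_0$$
for a constant $a_0$.

The function $t\mapsto(|t|-B)_+^2$ is even and convex, and $T$ is symmetric. By (2) and Jensen's inequality, the risk is at least
$$\mathbb E(|\hat y-a|-B)_+^2\ \ge\ \mathbb E(|T-a_0|-B)_+^2\ \ge\ \mathbb E(|T|-B)_+^2 .\tag{12}$$
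Applying (11) with $f(s)=(s-1)_+^2$, we obtain
$$\lim_{B\to\infty}B^{N-3}\,\mathbb E(|T|-B)_+^2=c_N:=\frac{2a_N}{(N-2)(N-3)} .\tag{13}$$

A second bound follows from Section 4. If $\alpha\le0$, the event $\{\theta_1\ge1,\ \xi\ge0\}$ implies $|\hat\theta-\alpha|\ge1$ and has probability greater than $0.07$. The case $\alpha>0$ is symmetric. The point $u$ is independent of the context, and its density exceeds $0.24$ on $[-1,1]$. By (9), for $B\ge1$,
$$E_2(\rho)\ge0.03\,B^2(6000B)^{-2\cdot4^L}.\tag{14}$$

### 5.3 Risk of the construction

The transformer of Theorem 1 has risk $R^2\,\mathbb E\,\psi_{L-1}(|\hat y|/R)^2$. Suppose that $2\cdot3^{L-1}>N-1$. By (5), we may then apply (11) with $f=\psi_{L-1}^2$. As $\rho\to\infty$, this risk multiplied by $B^{N-3}$ converges to the finite constant
$$c_{N,L}=(N-1)a_N\,L^{N-3}\int_0^\infty\psi_{L-1}(s)^2s^{-N}ds .$$
Appendix B shows that $c_{N,L}\to c_N$ as $L\to\infty$. With (12)–(14), we obtain the following.

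**Theorem 3.** *Let $N\ge4$ and $B=L\sqrt{D-1}\,\rho$.*

*(a) For all $D,L,K$, there is $c>0$ such that, for $\rho\ge1$,*
$$E_2(\rho)\ge c\,\rho^{-\min(N-3,\ 2\cdot4^L-2)} .$$

*(b) If $D\ge9$, $K\ge6$ and $2\cdot3^{L-1}>N-1$, then*
$$c_N\le\liminf_{\rho\to\infty}B^{N-3}E_2(\rho)\le\limsup_{\rho\to\infty}B^{N-3}E_2(\rho)\le c_{N,L},$$
*and $c_{N,L}\to c_N$ as $L\to\infty$.*

Thus $\rho^{-(N-3)}$ is the best rate at any fixed depth, and the least depth that attains it is $\Theta(\log N)$. For $N=50$, the value used in [1], four layers attain the rate $\rho^{-47}$. Two layers of any size cannot do better than $\rho^{-30}$.

### 5.4 Bias caused by the regularization

We fix $D,L,K$ as in Theorem 3(b) and consider the objective
$$\mathbb E(\hat y-Q_{\rm out})^2+\lambda\|\mathbf W_{\rm out}\|_1 .$$
The choice $\rho=\lambda^{-1/(N-2)}$ shows that its infimum is $O(\lambda^{(N-3)/(N-2)})$ as $\lambda\to0$. A transformer whose objective is at most twice the infimum therefore has risk $O(\lambda^{(N-3)/(N-2)})$ and output norm $O(\lambda^{-1/(N-2)})$.

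By (12) and (13), its risk is also at least a positive constant times $(1+\|\mathbf W_{\rm out}\|_1)^{-(N-3)}$. Each of the two upper bounds thus gives a matching lower bound for the other quantity.

**Corollary 2.** *Under the conditions of Theorem 3(b), as $\lambda\to0$, every transformer whose objective is at most twice the infimum satisfies*
$$\|\mathbf W_{\rm out}\|_1\asymp\lambda^{-1/(N-2)},\qquad \mathbb E(\hat y-Q_{\rm out})^2\asymp\lambda^{(N-3)/(N-2)} .$$

## 6 Conclusion and future work

At a fixed size, the large output weight in the closed form construction of [1] cannot be avoided. The error decays only polynomially in the output norm, and the exponent grows exponentially with the number of layers. For Gaussian prompts, the heavy tail of the least squares estimate limits the exponent of the risk to $N-3$. Logarithmic depth reaches this limit, which then fixes the order of the $\ell_1$ bias.

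The following points remain open.

- We have not determined the growth factor of the exponent per layer. Theorems 2 and 4 place it between $\sqrt{11}$ and 4.
- We do not know the optimal exponent for $\mathrm{TF}(4,2,2)$, or whether three layers attain the optimal rate for $N=50$.
- The Gaussian results are asymptotic statements about the population risk. They do not predict the test errors reported in [1], and they do not show that training finds our construction.
- Lemma 1 relies on the linearity of attention in the query row. Softmax attention would need another argument.

## Appendix

### A Two layers of order eleven

Let $L\ge2$, $D\ge3L+6$ and $K\ge D^2$, so that heads of all types are available. In this appendix, $R>0$ is a free parameter. We keep the embedding and the first layer of Section 3.

The residual $e$ will always be $\hat y/R$ minus a fixed linear combination of coordinates of the last row. Initially $e=\hat y/R$. By (4), a layer can output $\omega$ times any vector that is affine in $e$ and in the coordinates of that row.

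The first layer of a pair outputs $\omega(1,e)$ in two unused coordinates. These then hold $(c,ce)$, where $c=(1+e^2)^{-1/2}$.

For the second layer, we put
$$\beta_1(c)=57-144c+103c^2,\qquad \beta_2(c)=13-60c+70c^2 .$$
Since $72^2<57\cdot103$ and $30^2<13\cdot70$, there are invertible $2\times2$ matrices $\mathbf G_i$ with $\beta_i(c)=|(1,c)\mathbf G_i|^2$. The layer outputs
$$\omega\,\bigl((1,c)\mathbf G_1,\ (e,ce)\mathbf G_2\bigr)$$
in four unused coordinates. This vector has length $\omega\sqrt\Phi$, where $\Phi=\beta_1(c)+e^2\beta_2(c)$. After normalization, $e/\sqrt\Phi$ is a fixed linear combination of these coordinates. We take the new residual to be
$$\tilde\psi(e)=e-\frac13\Bigl(ce+\frac{8e}{\sqrt\Phi}\Bigr).$$

Since $e^2=(1-c^2)/c^2$, we have
$$c^2\Phi=13-60c+114c^2-84c^3+33c^4 .$$
Expanding both sides verifies the identity
$$(3-c)^2c^2\Phi=64c^2+(1-c)^5(117-33c).$$
Therefore
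$$\tilde\psi(e)=e\,\frac{3-c}{3}\bigl(1-(1+t)^{-1/2}\bigr),\qquad t=\frac{(1-c)^5(117-33c)}{64c^2}\ge0 .$$
For $|e|\le1$, we have $1-c\le e^2/2$ and $c^2\ge1/2$, so $t\le e^{10}$. It follows that
$$|\tilde\psi(e)|\le\min(|e|,|e|^{11})\qquad\text{for all }e.$$

We group layers $2,\dots,L$ into such pairs. If one layer remains, it is built like the first layer of a pair and gives the residual $e-ce=\psi(e)$. At most $3(L-1)$ new coordinates are used. For the final residual $e$, the quantity $\hat y-Re$ is $R$ times a fixed linear combination of coordinates, and we take it as the output. Put
$$k_L=\begin{cases}11^{(L-1)/2}&L\text{ odd},\\ 3\cdot11^{(L-2)/2}&L\text{ even}.\end{cases}$$

**Theorem 4.** *Let $L\ge2$, $D\ge3L+6$ and $K\ge D^2$. For every $R>0$, there is a $\mathrm{TF}(D,L,K)$ with $\|\mathbf W_{\rm out}\|_1=O_{D,L}(R)$ such that*
$$|\hat y-Q_{\rm out}|\le R\min\bigl(|\hat y/R|,\ |\hat y/R|^{k_L}\bigr)$$
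*whenever $V>0$. In particular, $E_\infty(\rho)=O(\rho^{-(k_L-1)})$.*

By (11), these transformers attain the Gaussian rate $\rho^{-(N-3)}$ as soon as $2k_L>N-1$.

### B Limit of the constant for large depth

The substitution $s=Lt$ gives
$$c_{N,L}=(N-1)a_N\int_0^\infty\bigl(\psi_{L-1}(Lt)/L\bigr)^2t^{-N}dt .$$
One application of $\psi$ subtracts at most 1 from a nonnegative argument. It subtracts at least $\varphi(r)$ when the argument is at least $r$. Hence, for every $r>0$,
$$(s-L+1)_+\le\psi_{L-1}(s)\le\max\bigl(r,\ s-(L-1)\varphi(r)\bigr).$$
Letting $L\to\infty$ and then $r\to\infty$ shows that $\psi_{L-1}(Lt)/L\to(t-1)_+$. For $t\ge1/4$, the integrand is at most $t^{2-N}$. The integral over this range therefore converges to $\int_1^\infty(t-1)^2t^{-N}dt$.

It remains to treat $s\le L/4$. Each step from a value of at least 1 subtracts at least $1/\sqrt2$. After $\lceil L/2\rceil$ steps, the iterate is thus at most $\min(s,1)$. There remain $j=\lfloor L/2\rfloor-1$ steps, and (5) gives
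$$\psi_{L-1}(s)^2\le2^{1-3^j}\min(s,1)^{2\cdot3^j}.$$
Once $2\cdot3^j\ge N$, we obtain
$$L^{N-3}\int_0^{L/4}\psi_{L-1}(s)^2s^{-N}ds\le L^{N-3}\,2^{2-3^j}\longrightarrow0 .$$
Consequently,
$$c_{N,L}\longrightarrow(N-1)a_N\int_1^\infty(t-1)^2t^{-N}dt=c_N .$$
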